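# Exponential and Quadratic Lower Bounds for Exactly Computing ∞-Width Neural Networks That Learn Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Santacroce and Hu (2022) introduced the π-limit, which can be trained exactly for $T$ steps with $O(T^2)$ operations, because direct evaluation of the μ-limit blows up exponentially. We ask whether either limit has a better exact algorithm. Our model allows real arithmetic, free branching, and arbitrary smooth functions of boundedly many variables at unit cost. We use no complexity assumption.

For a 1-hidden-layer relu network trained on the squared loss in input dimension $d\ge T+2$, one prediction of the μ-limit needs $2^T/\mathrm{poly}(T)$ operations for almost every training set and test input. For the scalar-input example of Yang et al. with relu, the worst-case cost is $\gamma^T$ up to polynomial factors, where $\gamma$ is the golden ratio.

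For the π-limit of any depth, with rank $r\ge3$ and a nondegenerate initialization, every continuous, polynomially bounded, nonpolynomial activation needs $\Omega(T^2/\log T)$ operations in the worst case. Relu needs $\Omega(T^2)$, so gradient concatenation is optimal in $T$ there. None of these bounds concerns approximate computation.

## 1 Introduction

Kernel limits of wide networks are useful partly because they can be evaluated exactly (Arora et al., 2019). The μ-limit of Yang and Hu (2020) also learns features, but its Gaussian integrals become more deeply nested with every step. Yang et al. (2022) responded by projecting the gradients. The resulting π-limit is trained by *gradient concatenation*, which takes $\Theta(T^2)$ time and $\Theta(T)$ memory for $T$ steps.

Both cost estimates describe particular algorithms. The μ-limit could conceivably have a short formula, perhaps in terms of special functions, and then projection would be unnecessary. Likewise, the growing list of rows in the π-limit could conceivably be compressed without loss.

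**Contributions** We prove lower bounds against all exact algorithms built from smooth operations of bounded fan-in (Definition 3.1). For a 1-hidden-layer relu network in dimension $d\ge T+2$, initialized with zero output weights, the worst-case costs are

$$
\begin{array}{c}\text{SGD (μ-limit):}\\ \text{at least } 2^T/\mathrm{poly}(T)\end{array}
\quad\xrightarrow{\ \text{project to a fixed rank } r\ge3\ }\quad
\begin{array}{c}\text{π-SGD (π-limit):}\\ \text{polynomial, but } \Omega(T^2).\end{array}
\tag{$\star$}
$$

Table 1 lists the results. We know of no earlier unconditional superlinear lower bound for either limit.

Table 1: **Operations needed for one exact prediction after $T$ steps on the squared loss.** The μ rows have 1 hidden layer. The π lower bounds hold at any depth, from a nondegenerate initialization. The π upper bounds treat $d$, $r$ and the depth as constants.

| Limit | Setting | Lower bound | Holds almost everywhere on | Upper bound |
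|---|---|---|---|---|
| μ | relu, $d\ge T+2$ | $2^T/\mathrm{poly}(T)$ | all data | |
| μ | relu, $d=1$, Gaussian output weights | $\gamma^T/\mathrm{poly}(T)$ | an open set | $O(\gamma^T)$ |
| μ | relu, $d=2$, zero output weights | $2^T/\mathrm{poly}(T)$ | an open set | $O(2^T)$ |
| π | nonpolynomial, $r\ge3$ | $\Omega(T^2/\log T)$ | an open set | $O(T^2)$ |
| π | relu, $r\ge3$ | $\Omega(T^2)$ | an open set | $O(T^2)$ |
| π | erf or sin, $r\ge3$ | $\Omega(T^2)$ | all data | $O(T^2)$ |
| π | relu, $r\le2$ | | | $O(T\log T)$ |

## 2 Where Does the Exponential Cost Come From? An Example

Throughout, the loss is $\mathcal L=\frac12(f-y)^2$ and the learning rate $\eta>0$ is fixed. Step $t\in[T]=\{1,\dots,T\}$ uses one example $(\xi_t,y_t)\in\mathbb R^d\times\mathbb R$. The test input is $\xi_{T+1}$.

With 1 hidden layer, the μ-limit follows one random neuron $(u_t,v_t)\in\mathbb R^d\times\mathbb R$:

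$$
\begin{aligned}
f_t(\xi)&=\mathbb E\,v_t\,\phi(\langle u_t,\xi\rangle), & c_t&=\eta\,(y_t-f_{t-1}(\xi_t)),\\
u_t&=u_{t-1}+c_tv_{t-1}\phi'(\langle u_{t-1},\xi_t\rangle)\,\xi_t,\qquad & v_t&=v_{t-1}+c_t\,\phi(\langle u_{t-1},\xi_t\rangle).
\end{aligned}\tag{1}
$$

Here $u_0\sim\mathcal N(0,I_d)$, and $v_0$ is either zero or an independent standard Gaussian. We take Eq. (1) as the definition, with $\phi=\mathrm{relu}$ and $\phi'=\mathbf 1_{(0,\infty)}$. The neuron *fires* at step $t$ if its preactivation $\langle u_{t-1},\xi_t\rangle$ is positive. Its *pattern* is the set of steps at which it fires.

Let $d=1$ and let $v_0$ be Gaussian, as in Yang et al. (2022, Sec 2). Firing multiplies $v\pm u$ by $1\pm c_t\xi_t$. In the sector $v>|u|$, the coordinate $z=\log\frac{v+u}{v-u}$ has the sign of $u$. Take $\xi_t=(-1)^{t+1}$, and choose the labels so that $c_t=-\tanh(3^{-t}/2)$. Then

$$z_t=z_{t-1}-3^{-t}\xi_t\,\mathbf 1[\xi_tz_{t-1}>0].$$

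Let $S\subseteq[T]$ contain $T$ and omit no two consecutive steps. Start the neuron at $z_0=\sum_{s\in S}3^{-s}\xi_s$. By induction,

$$z_{t-1}=\sum_{s\in S,\ s\ge t}3^{-s}\xi_s. \tag{2}$$

Indeed, this sum has the sign of its first term. That sign is $\xi_t$ if $t\in S$, and $\xi_{t+1}=-\xi_t$ otherwise. So the neuron has pattern $S$ and ends at $z_T=0$, on the kink of relu.

The number of such $S$ is the Fibonacci number $\mathrm{Fib}_{T+1}\ge\gamma^{T-1}$, where $\gamma=(1+\sqrt5)/2$. Each contributes an arctangent to the expectation $f_T$. This shows that the obvious formula is long. It does not yet exclude a shortcut: a determinant also has exponentially many terms.

## 3 Method: Count the Derivatives

By the chain rule, all derivatives of order at most $k$ of a short computation are polynomials in a few numbers, namely the derivatives of its individual operations. We show that the derivatives of the two limits are too independent to arise this way. Proofs are in the appendices.

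### 3.1 The Model of Computation

**Definition 3.1.** A *circuit* with $N$ gates of fan-in $q\ge2$ computes $N$ real values in order and outputs the last. Each value is obtained by applying a $C^\infty$ function, defined on an open set, to at most $q$ input coordinates or earlier values. For a function $F$ on an open set $\mathcal U$, let $\mathrm{cost}_q(F;\mathcal U)$ be the least number of gates in a circuit that equals $F$ on a subset of $\mathcal U$ of positive Lebesgue measure.

An algorithm with countably many smooth primitives executes one of countably many circuits, however it branches or addresses memory. Each circuit that is too small is correct only on a null set. Hence **every exact algorithm with smooth primitives of fan-in $q$ performs at least $\mathrm{cost}_q(F;\mathcal U)$ operations on almost every input in $\mathcal U$.**

The model includes the real RAM with roots, logarithms and any special functions of at most $q$ arguments. Circuits may depend arbitrarily on $T$, $\eta$ and the initialization.

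We write $F^\mu_T$ and $F^\pi_T$ for the map $(\xi_1,\dots,\xi_{T+1},y_1,\dots,y_T)\mapsto f_T(\xi_{T+1})$ in the two limits.

### 3.2 The Cost of the μ-Limit

**Typical Training Sets** In high dimension, no special choice of data is needed. Differentiate the prediction once in each $c_t$, for $t$ in a set $S$ of odd size. At $c=0$ and orthonormal training inputs, the result has a kink where the test input enters the span of $\{\xi_t:t\in S\}$. Different sets have different kinks. This makes the $2^{T-1}$ derivatives independent enough for a lower bound, and analyticity carries the independence to almost all data.

**Theorem 3.2** (μ-Limit on Almost Every Training Set)**.** *Let $\phi=\mathrm{relu}$ and $d\ge T+2$, with $v_0$ zero or standard Gaussian. With $\mathcal U$ the whole space of inputs and labels,*

$$\mathrm{cost}_q(F_T^\mu;\mathcal U)\ \ge\ \frac{2^{T-1}}{3T\binom{T+q}{q}}.$$

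**Fixed Dimension** When the initial neuron depends on only two Gaussians, we can identify the base of the exponential.

**Theorem 3.3** (μ-Limit in Fixed Dimension)**.** *Let $\phi=\mathrm{relu}$ and $T\ge3$. Consider either*

- *Setting I: $d=1$, $v_0$ standard Gaussian, and $n_T=\mathrm{Fib}_{T+1}$; or*
- *Setting II: $d=2$, $v_0=0$, and $n_T=2^{T-1}-1$.*

*There is a nonempty open set $\mathcal U$ with*

$$\mathrm{cost}_q(F_T^\mu;\mathcal U)\ \ge\ n_T\Big/\binom{2T+q}{q}.$$

*Conversely, $O(n_T)$ arithmetic operations, comparisons and arctangents suffice on almost every input.*

Padding inputs with zeros extends these worst-case lower bounds to all larger $d$. In both theorems the denominator is $e^{o(T)}$ whenever $q=o(T)$. So even special functions of $o(T)$ arguments leave the exponential rates unchanged.

### 3.3 The Cost of the π-Limit

Let $\phi$ now be any continuous, polynomially bounded function. For $b,g\in\mathbb R^r$, its V-transform is

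$$\mathcal V(b,g)=\mathbb E\,\phi(\langle b,Z\rangle)\,\phi(\langle g,Z\rangle),\qquad Z\sim\mathcal N(0,I_r).$$

It is analytic wherever $b,g$ are linearly independent, because a nondegenerate Gaussian density is analytic in its covariance.

We define the π-limit with $L$ hidden layers by the recursion of Yang et al. (2022, Thms 3.4 and 3.5). It stores a matrix $A^1\in\mathbb R^{d\times r}$ and, for $l=2,\dots,L+1$, a list of rows $(a_i^l,b_i^l)$. The forward pass is

$$g^1=A^{1\top}\xi,\qquad g^l=\sum_i a_i^l\,\mathcal V(b_i^l,g^{l-1}),\qquad f(\xi)=g^{L+1},$$

with $g^1,\dots,g^L\in\mathbb R^r$ and $g^{L+1}\in\mathbb R$. A training step subtracts $\eta\nabla_{A^1}\mathcal L$ from $A^1$ and appends $(-\eta\nabla_{g^l}\mathcal L,\ g^{l-1})$ to list $l$.

**Definition 3.4.** An initialization is *nondegenerate* if its output weights $a_i^{L+1}$ are zero and there is an input at which

1. every pair $(b_i^l,g^{l-1})$ with $2\le l\le L$ is linearly independent, and
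2. $\xi\mapsto g^L$ has a Jacobian of rank $r$.

For $L=1$ the two conditions say that $A^1$ has rank $r$. For nonpolynomial $\phi$ and $d\ge r\ge3$, the random initialization of Yang et al. (2022, App B.1) is almost surely nondegenerate (Appendix D.5).

Call $\phi$ *transcendental* if $\kappa(z)=\mathbb E\,\phi(X)\phi(Y)$ is not an algebraic function, where $X,Y$ are standard Gaussians with correlation $z$. Examples are relu (Cho and Saul, 2009), erf (Williams, 1997) and sin. Their functions $\kappa$ are, respectively,

$$\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{2\pi},\qquad \frac2\pi\arcsin\frac{2z}3,\qquad \frac{\sinh z}{e}.$$

**Theorem 3.5** (π-Limit Time and Memory)**.** *Let $\phi$ be continuous, polynomially bounded and not a polynomial. Let $L\ge1$, $r\ge3$, and fix a nondegenerate initialization. For every $T$ above an absolute constant there is a nonempty open set $\mathcal U$ with the following properties, where $c_q>0$ depends only on $q$.*

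1. *$\mathrm{cost}_q(F_T^\pi;\mathcal U)\ge c_qT^2/\log T$.*
2. *If $\phi$ is transcendental, then $\mathrm{cost}_q(F_T^\pi;\mathcal U)\ge c_qT^2$.*
3. *Suppose a smooth map summarizes the training set by $m$ real numbers, and a smooth function of this summary and the test input equals $F_T^\pi$ on a subset of $\mathcal U$ of positive measure. Then $m\ge T$.*

*If $\mathcal V$ is analytic on all of $\mathbb R^r\times\mathbb R^r$, as it is for erf and sin, then $\mathcal U$ can be the whole space.*

Part 1 covers every nonpolynomial activation because its V-transform cannot be a rational function of the covariance at every variance (Lemma D.1). Neither the condition on $\phi$ nor the condition on $r$ can be dropped.

**Proposition 3.6.** *Fix $d,r,L$ and the initialization. The π-limit takes $O(T)$ operations if $\phi$ is a polynomial. It takes $O(T\log T)$ operations if $\phi=\mathrm{relu}$ and $r\le2$.*

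**The Effect of Projection** Setting II is the same initial network as the π-limit with $L=1$, $d=r=2$ and $A^1=I$. Projecting its gradients lowers the worst-case cost from $2^{T-o(T)}$ to $O(T\log T)$.

## 4 Related Works

Yang and Hu (2020, Sec 8) and Yang et al. (2022, Sec 2) explain why direct evaluation of the μ-limit is expensive, but do not bound other algorithms. Bordelon and Pehlevan (2022) approximate the limit numerically, which our results do not obstruct.

Under the Strong Exponential Time Hypothesis, Backurs et al. (2017) and Alman et al. (2020) prove nearly quadratic lower bounds for kernel computations in growing dimension. Feischl et al. (2025) use the same hypothesis to bound the cost of integrating a given relu network. Those results cover finite precision, and ours do not. Ours are unconditional, apply to the training dynamics, and in several cases hold in fixed dimension or on almost every input.

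Counting derivatives to rule out smooth superpositions goes back to Hilbert (1902) and Ostrowski (1920). Filom et al. (2020) use it to derive differential constraints on neural networks. Our comparison between products of outputs and monomials in circuit parameters is the method of Shoup and Smolensky (1997) for linear circuits; see also Kumar and Volk (2019).

The closest precedent for Theorem 3.5 is the quadratic bound of Shamos and Yuval (1976) on the square roots needed for the mean distance among planar points. Our memory bound uses a rank argument in the style of Abelson (1980). The construction in Section 2 is a counterpart, across training steps, of the folding across layers in Montúfar et al. (2014).

## 5 Conclusion

For exact computation with smooth operations, the relu μ-limit has no subexponential shortcut. For the relu π-limit with $r\ge3$ and a nondegenerate initialization, gradient concatenation has the optimal dependence on $T$ in both time and memory.

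Several questions remain. Can the logarithm in Theorem 3.5 be removed when $\kappa$ is algebraic? Is the cost in Theorem 3.2 finite for all $T$ at some fixed fan-in? How much of the cost persists at a specified precision? Our proofs rely on exact identities and do not answer the last question.

## A Derivatives of Circuits

We repeatedly use the fact that a nonzero real-analytic function on a connected open set vanishes only on a null set. We call $n$ functions *multilinearly independent* if their $2^n$ square-free products are linearly independent over $\mathbb R$.

**Lemma A.1.** *Fix a circuit with $N$ gates of fan-in $q$, and let $k\ge1$.*

1. *There are $M\le N\binom{k+q}{q}$ functions such that each partial derivative of the output of order at most $k$ is a fixed polynomial in them, of degree at most $kN$.*
2. *If the circuit equals a smooth function $F$ on a set $\mathcal Z$, then all their partial derivatives agree almost everywhere on $\mathcal Z$.*

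*Proof.* Take the derivatives of orders $0,\dots,k$ of each gate function, evaluated at its arguments. By the chain rule, a derivative of order $j\ge1$ of the $i$th value is a sum of products. Each product consists of one gate derivative and derivatives of arguments whose orders add up to $j$. By induction its degree is at most $1+j(i-1)\le ji$.

For part 2, if $h$ is smooth then $\{h=0,\nabla h\ne0\}$ is a hypersurface and hence null. Apply this to the difference of the two functions, and then to each of its derivatives. ∎

**Corollary A.2.** *Let $F$ be analytic on a connected open set $\mathcal U$. If $n$ of its partial derivatives of order at most $k$ are algebraically independent over $\mathbb R$, then $\mathrm{cost}_q(F;\mathcal U)\ge n/\binom{k+q}{q}$.*

*Proof.* Any $n$ polynomials in $M<n$ variables satisfy a nontrivial polynomial relation. By Lemma A.1, the derivatives of $F$ would satisfy it on a set of positive measure, and hence on $\mathcal U$. ∎

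**Lemma A.3.** *Let $H_1(\tau,\xi),\dots,H_n(\tau,\xi)$ be analytic on a connected open set $\mathcal U$. Suppose they are linearly independent on some set $\{\tau_0\}\times\mathcal B\subseteq\mathcal U$, where $\mathcal B$ is an open ball. Then every $\mathcal Z\subseteq\mathcal U$ of positive measure has a slice $\{\xi:(\tau,\xi)\in\mathcal Z\}$ on which they are linearly independent.*

*Proof.* Their Taylor series in $\xi$ at the center of $\mathcal B$ are independent. So some $n\times n$ matrix of their $\xi$-derivatives has a determinant $W$ that is nonzero there, and hence almost everywhere. Remove the zeros of $W$ from $\mathcal Z$. By Fubini's theorem, some slice of $\mathcal Z$ has positive measure inside a ball in the corresponding slice of $\mathcal U$. A linear relation on this slice of $\mathcal Z$ would extend to the ball and force $W=0$ there. ∎

## B Proof of Theorem 3.2

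### B.1 Replacing Labels by Residuals

Run Eq. (1) with the $c_t$ as free parameters. Put $\theta=(\xi_1,\dots,\xi_{T+1},c_1,\dots,c_T)$ and $G_t(\theta)=f_{t-1}(\xi_t)$. The labels are

$$y_t=c_t/\eta+G_t(\theta),\tag{3}$$

and $G_t$ involves only $\xi_1,\dots,\xi_t$ and $c_1,\dots,c_{t-1}$. So the map $\Psi$ from $\theta$ to inputs and labels is a bijection, and $G_{T+1}=F_T^\mu\circ\Psi$. It is an analytic diffeomorphism onto its image on any open set where the $G_t$ are analytic. This holds for every $d$.

Now let $d\ge T+2$, and let $\Theta$ be the set where $\xi_1,\dots,\xi_{T+1}$ are linearly independent. It is open, connected and of full measure, and so is $\Psi(\Theta)$.

We claim that each $G_t$ is analytic on $\Theta$. Prescribe a pattern and apply the corresponding linear updates. The preactivation at step $s$ is then $\langle u_0,\xi_s\rangle$ plus a linear combination of $v_0$ and the $\langle u_0,\xi_j\rangle$ with $j<s$. The coefficients are polynomials in $\theta$. So the first $t$ preactivations form a nondegenerate Gaussian vector. The conditional mean of $v_{t-1}$ given this vector is linear, with coefficients analytic in $\theta$.

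The pattern's contribution to $G_t$ is therefore the integral, over a fixed orthant, of a quadratic form against a nondegenerate Gaussian density. This is analytic in $\theta$. Summing over patterns proves the claim.

### B.2 A Kink for Every Odd Set

For $S\subseteq[T]$ of odd size $k$, let $D_S=\big(\prod_{t\in S}\partial_{c_t}\big)G_{T+1}$. In this subsection we fix $c=0$ and $\xi_t=e_t$ for $t\le T$, and regard $D_S$ as a function of the test input $\xi$.

To compute $D_S$ we may set $c_t=0$ for $t\notin S$. Appendix B.1, applied to the steps in $S$, shows that $D_S$ is analytic outside $\mathrm{span}\{e_t:t\in S\}$.

**Lemma B.1.** *Write $\xi=\sum_{t\in S}\beta_te_t+w$, where $w\perp e_t$ for $t\in S$. Fix $\beta_t>0$ and put $\sigma=\|w\|$. There are constants $C_0$ and $C_1\neq0$, and an odd positive integer $j$, such that $D_S=C_0+(C_1+o(1))\sigma^j$ as $\sigma\downarrow0$.*

*Proof.* Put $\zeta_t=\langle u_0,e_t\rangle$. Earlier steps do not change coordinate $t$ of $u$, so the preactivation at step $t$ is $\zeta_t$. With all sums running over $S$,

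$$v_t=v_0+\sum_{s\le t}c_s\phi(\zeta_s),\qquad G_{T+1}=\mathbb E\,v_T\,\phi_\sigma\Big(X+\sum_t\beta_tc_tv_{t-1}\phi'(\zeta_t)\Big).$$

Here $X=\sum_t\beta_t\zeta_t$ and $\phi_\sigma(a)=\mathbb E\,\phi(a+\sigma Z)$, with $Z$ standard Gaussian.

The function $\phi_\sigma$ is smooth with bounded derivatives, so we may differentiate under the expectation. Each $c_t$ enters either through the factor $\beta_tc_t\phi'(\zeta_t)$ or through one of the $v$'s. Let $J$ be the set of indices of the first kind. Then

$$D_S=\sum_{J\subseteq S}\omega_J\ \mathbb E\Big[\phi_\sigma^{(|J|)}(X)\prod_{t\in J}\phi'(\zeta_t)\prod_{t\in S\setminus J}\phi(\zeta_t)\Big].\tag{4}$$

The weights $\omega_J$ do not depend on $\sigma$. They are nonnegative, because the $\beta_t$ and all moments of $v_0$ are nonnegative.

At least one weight is positive. To see this, let $J$ be the largest $(k-1)/2$ elements of $S$. The other $(k+1)/2$ elements can be assigned one each to $v_T$ and the $v_{t-1}$ with $t\in J$. This gives a positive term without $v_0$.

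Consider one expectation in Eq. (4), and put $l=|J|$. Its integrand is supported on the positive orthant. Substitute $\zeta=a\zeta'$, with $\zeta'$ in the simplex $\sum\beta_t\zeta_t'=1$. The expectation becomes

$$\int_0^\infty a^pR_J(a)\,\phi_\sigma^{(l)}(a)\,da,\qquad p=2k-l-1,$$

where $R_J$ is bounded and continuous, with $R_J(0)>0$.

We have $\phi_\sigma(a)=a+\sigma\psi(a/\sigma)$, where $\psi(b)=\mathbb E\,\phi(Z-b)>0$. All derivatives of $\psi$ decay rapidly as $b\to+\infty$. By dominated convergence, the integral equals a constant plus

$$\sigma^{2(k-l)+1}\Big(R_J(0)\int_0^\infty b^p\psi^{(l)}(b)\,db+o(1)\Big).$$

Integration by parts evaluates the last integral as $(-1)^l\frac{p!}{(p-l)!}\int_0^\infty b^{p-l}\psi$ if $l<k$, and as $(-1)^lp!\,\psi(0)$ if $l=k$. It is therefore nonzero with sign $(-1)^l$. Among the terms with $\omega_J>0$, those with the largest $|J|$ dominate. They have the same sign and cannot cancel. ∎

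**Lemma B.2.** *The $2^{T-1}$ functions $D_S$ are multilinearly independent on the connected set $\mathbb R^d\setminus\mathrm{span}\{e_1,\dots,e_T\}$, and hence on each ball in it.*

*Proof.* List the odd sets in order of nondecreasing size. Suppose there is a nontrivial multilinear relation, and take one whose last variable $D_S$ is as early as possible. It reads $\Phi_1D_S+\Phi_0=0$, where $\Phi_0,\Phi_1$ are multilinear in earlier functions $D_{S'}$. By minimality, $\Phi_1$ is not the zero function.

Choose a point $\beta+w$ of the domain where $\Phi_1\ne0$, such that $\beta$ is supported and positive on $S$ and $w$ vanishes on $S$. This is possible because such points fill an open set.

No earlier $S'$ contains $S$, so the line $\beta+xw$ avoids $\mathrm{span}\{e_t:t\in S'\}$. Thus $\Phi_0$ and $\Phi_1$ are analytic on the whole line, and $D_S=-\Phi_0/\Phi_1$ is meromorphic at $x=0$. But Lemma B.1 gives $D_S-C_0\sim C|x|^j$, with $C\ne0$ and $j$ odd. No meromorphic function behaves this way. ∎

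### B.3 Counting

Put $n=2^{T-1}$. Suppose a circuit with $N\le n$ gates equals $F^\mu_T$ on a set of positive measure. Let $\mathcal Z\subseteq\Theta$ be the preimage under $\Psi$ of the set where all derivatives agree as well. By Lemma A.1, it has positive measure.

Write $\tau=(\xi_1,\dots,\xi_T,c)$. Apply Lemma A.3 to the $2^n$ square-free products of the $D_S$, using Lemma B.2. This gives a value of $\tau$ for which the products are linearly independent on the slice of $\mathcal Z$.

By Eq. (3) and the chain rule, each $D_S$ is a linear combination of derivatives of $F_T^\mu$ of order at most $T$. The coefficients depend only on $\tau$. On the slice, $D_S$ is therefore a fixed polynomial of degree at most $TN$ in $M\le N\binom{T+q}{q}$ functions. The products have degree at most $nTN$, so

$$2^n\le(nTN+1)^M\le2^{3TM}.$$

This gives $N\ge n\big/\big(3T\binom{T+q}{q}\big)$. The same bound is trivial if $N>n$. ∎

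## C Proof of Theorem 3.3

We keep $\theta$, $G_t$ and $\Psi$ from Appendix B.1. Let $\zeta\sim\mathcal N(0,I_2)$ denote $(u_0,v_0)$ in Setting I and $u_0$ in Setting II.

Suppose the first $t-1$ steps have pattern $S$. Then the preactivation at step $t$ is $\langle a_{t,S},\zeta\rangle$, and $v_{t-1}=\langle b_S,\zeta\rangle$. The vectors $a_{t,S},b_S\in\mathbb R^2$ are polynomials in $\theta$. In Setting II we also have $u_{t-1}=B_S\zeta$ for a polynomial matrix $B_S$, so that $a_{t,S}=B_S^\top\xi_t$.

Let $\Gamma_{t,S}$ be the set of $\zeta$ whose first $t-1$ preactivations are nonzero and have pattern $S$. It is an open convex cone. Call $S\subseteq[T]$ *exposed* if $a_{T+1,S}\ne0$ and the line $a_{T+1,S}^\perp$ meets $\Gamma_{T+1,S}$. This is an open condition on $\theta$.

### C.1 Many Patterns Are Exposed

We find a $\theta$ with at least $n_T$ exposed patterns of size at least 2. In Setting I, Eq. (2) provides them.

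In Setting II, we choose the parameters of the first $t$ steps and a vector $w\ne0$ with the following property. For every $S\subseteq[t]$ containing 1, the matrix $B_S$ is invertible, and the neuron $\zeta_S=B_S^{-1}w$ lies in $\Gamma_{t+1,S}$ and has $v_t>0$. For $t=1$, take $\xi_1=w=e_1$ and $c_1=1$.

For the next step, take a unit vector $\xi_{t+1}\perp w$, and put $c_{t+1}=-\varepsilon$ and $w'=w-\varepsilon^2\xi_{t+1}$. As $\varepsilon\downarrow0$, both $B_S^{-1}w'$ and $B_{S\cup\{t+1\}}^{-1}w'$ tend to $\zeta_S$. So both lie in $\Gamma_{t+1,S}$, with $v_t$ bounded below by a positive constant.

- The first has $u_t=w'$. Its next preactivation is $-\varepsilon^2$, so it does not fire.
- The second has $u_t-\varepsilon v_t\xi_{t+1}=w'$. Its next preactivation is $\varepsilon v_t-\varepsilon^2>0$, so it fires.

Both have $v_{t+1}>0$ for small $\varepsilon$, which completes the induction. Finally, any nonzero $\xi_{T+1}\perp w$ exposes all $2^{T-1}$ patterns containing 1.

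### C.2 The Prediction as a Sum of Angles

No $a_{t,S}$ is the zero polynomial, as one sees at $c=0$. Perturb $\theta$ slightly so that all these vectors are nonzero, and two of them are parallel only if they are parallel identically in $\theta$. On a small ball $\mathcal B$ around this point, the lines $a_{t,S}^\perp$ keep their cyclic order. Let $\vartheta_{t,S}$ be an analytic branch of the polar angle of $a_{t,S}$. Its first derivatives are rational in $\theta$.

Polar integration gives

$$\mathbb E\big[\langle a,\zeta\rangle\langle b,\zeta\rangle;\ \omega_1<\arg\zeta<\omega_2\big]=\Big[\frac{\langle a,b\rangle}{2\pi}\,\omega+Q_{a,b}(\cos\omega,\sin\omega)\Big]_{\omega_1}^{\omega_2},\tag{5}$$

where $Q_{a,b}$ is a quadratic form with coefficients bilinear in $a,b$. The function $G_t$ is the sum of Eq. (5) over the sectors $\Gamma_{t,S}\cap\{\langle a_{t,S},\zeta\rangle>0\}$, with $a=a_{t,S}$ and $b=b_S$. Each endpoint is some $\vartheta_{s,S'}$ with $s\le t$, plus a constant. The value of $Q_{a,b}$ there is rational in $\theta$.

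Let $\mathbb K$ be the field of functions on $\mathcal B$ generated over $\mathbb R$ by $\theta$, the angles $\vartheta_{t,S}$ with $t\le T$, and the angles $\vartheta_{T+1,S}$ with $|S|\le1$. It is closed under differentiation and contains $G_1,\dots,G_T$.

Let $\mathcal S$ be the family of exposed patterns of size at least 2, so $|\mathcal S|\ge n_T$. For an exposed $S$, the line $a_{T+1,S}^\perp$ cuts $\Gamma_{T+1,S}$ along exactly one ray, since that cone lies in an open half-plane. All other endpoints come from the training steps. Writing $\vartheta_S=\vartheta_{T+1,S}$ and $C_S=\langle a_{T+1,S},b_S\rangle$, we obtain

$$G_{T+1}\in\mathbb K+\frac1{2\pi}\sum_{S\in\mathcal S}\pm\, C_S\,\vartheta_S.\tag{6}$$

### C.3 Independence

We use a classical monodromy argument.

**Lemma C.1.** *Let $\vartheta_1,\dots,\vartheta_n$ be functions on an interval with rational derivatives. Suppose each $\vartheta_j'$ has a simple complex pole at which the other derivatives are regular. Then the $\vartheta_j$ are algebraically independent over $\mathbb C(x)$.*

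*Proof.* Continuation around that pole adds a nonzero constant to $\vartheta_j$ and leaves the others unchanged. So for fixed $x$, a polynomial relation $\Phi(x,\cdot)$ vanishes on a product of infinite sets. Hence $\Phi=0$. ∎

**The Angles** We claim that the $\vartheta_S$ with $S\in\mathcal S$ are algebraically independent over $\mathbb K$. A nontrivial relation stays nontrivial on a curve through a generic point, so it suffices to find curves on which Lemma C.1 applies.

In Setting I, put $\lambda_t=(1-c_t\xi_t)/(1+c_t\xi_t)$ and $\lambda_S=\prod_{t\in S}\lambda_t$. These are positive near the example of Section 2. Up to an additive constant, $\vartheta_{t,S}=-\arctan\lambda_S$. An exposed pattern must contain $T$, since otherwise $a_{T+1,S}$ is parallel to $a_{T,S}$. So no set in $\mathcal S$ indexes a generator of $\mathbb K$. It suffices to show that all $\arctan\lambda_S$ with $S\ne\emptyset$ are algebraically independent over $\mathbb R(\xi,\lambda)$.

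Fix $\xi$ and replace $\lambda$ by $x\lambda$. The derivative of $\arctan(\lambda_Sx^{|S|})$ has simple poles, all on the circle $|x|=\lambda_S^{-1/|S|}$. For generic $\lambda$ these circles are distinct, so Lemma C.1 applies.

In Setting II, $B_S=I$ when $|S|\le1$. Put $P_S^\pm=\prod_{t\in S}(1\pm c_t)$. If every $\xi_t=e_1$, then $B_S=\mathrm{diag}(E_S,1)$ with $E_S=(P_S^++P_S^-)/2$. The polynomial $E_S$ has constant term 1, and its quadratic terms determine $S$ when $|S|\ge2$. Hence, for generic training parameters, the matrices $B_SB_S^\top$ with $S\in\mathcal S\cup\{\emptyset\}$ are positive definite and pairwise nonproportional.

Fix such parameters, which makes all angles with $t\le T$ constant. Move $\xi_{T+1}$ along a line that misses the origin. The derivative of $\vartheta_S$ is a nonzero constant divided by $\|B_S^\top\xi_{T+1}\|^2$. These quadratics have disjoint pairs of nonreal roots, so Lemma C.1 applies again.

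**The Coefficients** If every $\xi_t=e_1$, then in both settings $C_S$ is a positive multiple of $(P_S^+)^2-(P_S^-)^2$. This polynomial involves only the $c_t$ with $t\in S$. For any $s\in S$, it contains the monomial $c_s\prod_{t\in S\setminus\{s\}}c_t^2$, which involves all of them. Considering an inclusion-maximal set in a linear relation shows that these polynomials are linearly independent.

Their degrees are at most $2T$. So the matrix $(\partial_c^\alpha C_S)$, with rows $|\alpha|\le2T$ and columns $S\in\mathcal S$, has full column rank at $c=0$, $\xi_t=e_1$. It therefore has full column rank over $\mathbb R(\theta)$.

**The Lower Bound** Differentiating Eq. (6) gives

$$\partial_c^\alpha G_{T+1}\in\mathbb K+\frac1{2\pi}\sum_{S\in\mathcal S}\pm\,(\partial_c^\alpha C_S)\,\vartheta_S.$$

By the rank statement, each $\vartheta_S$ lies in the field generated over $\mathbb K$ by derivatives of $G_{T+1}$ of order at most $2T$. The components of $\Psi$ lie in $\mathbb K$. So by the chain rule, these derivatives are $\mathbb K$-linear combinations of the functions $(\partial^\alpha F_T^\mu)\circ\Psi$ with $|\alpha|\le2T$.

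At least $|\mathcal S|$ of the latter are therefore algebraically independent over $\mathbb K$, and hence over $\mathbb R$. Corollary A.2 with $\mathcal U=\Psi(\mathcal B)$ gives the lower bound.

### C.4 The Upper Bound

Maintain the nonempty cones $\Gamma_{t,S}$ together with their linear maps. By Eq. (5), a step costs $O(1)$ operations per cone. There are at most $2^t$ cones after $t$ steps, which settles Setting II.

In Setting I, almost every input has $\xi_t\ne0$ and $c_t\xi_t\ne\pm1$ for all $t$. The linear maps are then invertible, so the images of the cones in the current $(u,v)$-plane are open. Let $m_t^\pm$ be the largest number of images after $t$ steps that share a point with $\pm u>0$.

Suppose $\xi_{t+1}>0$. The parts with $u<0$ stay in place, and the parts with $u>0$ all move by the same injective map. Therefore

$$m_{t+1}^+\le m_t^+,\qquad m_{t+1}^-\le m_t^++m_t^-.$$

The case $\xi_{t+1}<0$ is symmetric. By induction, the smaller of $m_t^\pm$ is at most $\mathrm{Fib}_{t+1}$ and the larger is at most $\mathrm{Fib}_{t+2}$.

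A cone splits only if its image contains $(0,1)$ or $(0,-1)$. By openness, at most $2m_t^+$ cones do so. Hence there are $O(\gamma^t)$ cones after $t$ steps, and the total cost is $O(\gamma^T)$. ∎

## D Proofs for the π-Limit

### D.1 V-Transforms Are Not Rational

For $a>0$, let $h_k(a)=\partial_x^k\,\mathbb E\,\phi(x+\sqrt a Z)\big|_{x=0}$. These functions are analytic, and the heat equation gives $h_k'=h_{k+2}/2$. For linearly independent $b,g$, Mehler's formula reads

$$\mathcal V(b,g)=\sum_{k\ge0}h_k(\|b\|^2)\,h_k(\|g\|^2)\,\frac{\langle b,g\rangle^k}{k!}.\tag{7}$$

**Lemma D.1.** *If $\phi$ is not a polynomial, then $\sum_kh_k(a)^2z^k/k!$ is not a rational function of $z$ for some $a>0$.*

*Proof.* Put $\rho_k(a)=h_k(a)^2/k!$. The heat equation gives

$$(\rho_k')^2=(k+1)(k+2)\,\rho_k\,\rho_{k+2}.\tag{8}$$

Suppose the series is rational for every $a$. By Kronecker's theorem, a power series is rational exactly when its Hankel matrix, here $(\rho_{i+j})$, has finite rank. Some rank bound $R$ holds for uncountably many $a$. The minors are analytic, so it holds for all $a$. Difference quotients then show that $(\rho'_{i+j})$ has rank at most $2R$. Thus $\rho_k$ and $\rho_k'$ are both exponential polynomials in $k$, for large $k$.

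If $h_k\equiv0$, then $h_{k+2}\equiv0$. Since $\phi$ is not a polynomial, there is a parity $e$ such that no $h_k$ with $k\equiv e\pmod2$ vanishes identically. Fix an $a$ at which none of them vanishes.

The bases of the two exponential polynomials generate a finitely generated subgroup of $\mathbb C^\times$. Let $\lambda=(\lambda_1,\dots,\lambda_p)$ be a basis of a free complement to its torsion subgroup. Let $n$ be an even multiple of the order of the torsion subgroup. For each residue $i$ modulo $n$ there are $U_i,W_i\in\mathbb C[k,X_1^{\pm1},\dots,X_p^{\pm1}]$ with

$$\rho_k=U_i(k,\lambda^k),\qquad\rho_k'=W_i(k,\lambda^k)\qquad\text{for large }k\equiv i\pmod n.$$

Distinct monomials of this ring give linearly independent sequences on every residue class. So Eq. (8) becomes the ring identity

$$W_i(k,X)^2=(k+1)(k+2)\,U_i(k,X)\,U_{i+2}(k+2,\lambda^2X).$$

Moreover, $U_i\ne0$ whenever $i\equiv e\pmod2$.

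For each integer $j\equiv e\pmod 2$, let $o_j$ be the multiplicity of the prime $k-j$ in $U_{j\bmod n}$. Only finitely many $o_j$ are nonzero. Comparing multiplicities in the identity shows that

$$o_j+o_{j+2}+\mathbf 1[j\in\{-1,-2\}]$$

is even. But the sum of these numbers over all $j\equiv e\pmod 2$ is $2\sum_jo_j+1$, which is odd. ∎

### D.2 Kernel Entries Are Independent

**Lemma D.2.** *Let $\phi$ be nonpolynomial. There is a sphere centered at $0$ in $\mathbb R^3$ such that, for every $m$, the $m^2$ functions $\mathcal V(x_i,x_j')$ of $2m$ points on the sphere are multilinearly independent. If $\phi$ is transcendental, they are algebraically independent on the unit sphere.*

*Proof.* Take the sphere of radius $\sqrt a$ from Lemma D.1, or the unit sphere in the second case. After rescaling, the entries are $\kappa(\langle x_i,x_j'\rangle)$ for unit vectors. Here $\kappa$ is analytic on $(-1,1)$ and is not rational, respectively not algebraic.

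Suppose there is a nontrivial relation of the relevant kind, and take one involving the fewest entries. After relabeling, it reads

$$\sum_{e=0}^EC_e\,\kappa(\langle x_1,x_1'\rangle)^e=0,\qquad E\ge1,$$

where the $C_e$ are polynomials in the other entries. In the multilinear case $E=1$. By minimality, $C_E$ is not the zero function. Use the local coordinates

$$x_i=\Big(\sqrt{1-\delta_i^2-s_i^2},\ \delta_i,\ s_i\Big),\qquad x_j'=\Big(\epsilon_j,\ \sqrt{1-\epsilon_j^2-t_j^2},\ t_j\Big).$$

Put $s=s_1$ and $t=t_1$, and expand in all the remaining coordinates. When those vanish, $\langle x_1,x_1'\rangle=st$ and all other $\langle x_i,x_j'\rangle$ are zero. Hence every Taylor coefficient of every $C_e$ lies in the field

$$\mathbb F=\mathbb R\big(s,t,\sqrt{1-s^2},\sqrt{1-t^2}\big).$$

Choose a monomial of least total degree that occurs in some $C_e$. Its coefficient in the relation is a nontrivial equation for $\kappa(st)$ over $\mathbb F$, of degree at most $E$. Fixing a generic $t$ shows that $\kappa$ is algebraic. This is a contradiction in the second case.

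If $E=1$, then $\kappa(st)\in\mathbb F$. So $\kappa(z)\in\mathbb R(z,\sqrt{t^2-z^2})$ for all but finitely many small $t>0$. Two different values of $t$ give distinct quadratic extensions of $\mathbb R(z)$, whose intersection is $\mathbb R(z)$. Thus $\kappa$ is rational, again a contradiction. ∎

### D.3 One Prediction Determines the Kernel Matrix

Write $F=F_T^\pi$, and let $g$ be the initial map $\xi\mapsto g^L$. Near the input of Definition 3.4, each $g^l$ with $l\le L$ is an analytic submersion, since $g$ factors through it. So we can choose $\xi_1,\dots,\xi_{T+1}$ there whose images are pairwise linearly independent in every hidden layer.

With zero labels, training leaves the network unchanged. After discarding the initial zero output rows, $\mathcal V$ is evaluated only at independent pairs. So $F$ is analytic on a ball $\mathcal U$ around this point. If $\mathcal V$ is analytic everywhere, then so is $F$, and we take $\mathcal U$ to be the whole space.

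Put $g_t=g(\xi_t)$ and $K_{st}=\mathcal V(g_s,g_t)$. The output weights $c_t=\eta(y_t-f_{t-1}(\xi_t))$ are $O(\|y\|)$. Every hidden update contains both a residual and an output weight, so it is $O(\|y\|^2)$. To first order in $y$, therefore,

$$y_t=c_t/\eta+\sum_{s<t}c_sK_{st},\qquad F=\sum_sc_sK_{s,T+1}.$$

It follows that the derivatives $p_s=\partial_{y_s}F|_{y=0}$ satisfy

$$K_{s,T+1}=p_s/\eta+\sum_{j=s+1}^Tp_jK_{sj}.\tag{9}$$

Let $\mathcal G$ be the set of pairwise independent tuples $(g_1,\dots,g_{T+1})$. It is open and dense, and it is connected because $r\ge3$. Eq. (9) defines $p_s$ as an analytic function on $\mathcal G$ that involves only $g_s,\dots,g_{T+1}$.

Let $\bar g_t$ be the first three coordinates of $g_t$, and let $\nu_{st}=(\bar g_s\times\bar g_t,0)\in\mathbb R^r$. This vector is orthogonal to $g_s$ and $g_t$, and hence to $\nabla_{g_t}K_{st}$. Differentiating Eq. (9) in $g_t$ along $\nu_{st}$ gives

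$$\sum_{j=s+1}^t\langle\nu_{st},\nabla_{g_t}p_j\rangle\,K_{sj}=-\langle\nu_{st},\nabla_{g_t}p_s\rangle/\eta,\qquad s<t\le T.\tag{10}$$

For each $s$, this is a triangular linear system for $K_{s,s+1},\dots,K_{sT}$.

We check that no diagonal entry $\langle\nu_{st},\nabla_{g_t}p_t\rangle$ vanishes identically. Suppose one does, and restrict all vectors to the sphere of Lemma D.2. Since $p_t$ does not involve $g_s$, it is constant as $g_t$ moves on the sphere. Fix $g_{t+1},\dots,g_T$. By Eq. (9) with $s=t$, every function $\mathcal V(\cdot,g_{T+1})$ then lies in the span of $1,\mathcal V(\cdot,g_{t+1}),\dots,\mathcal V(\cdot,g_T)$. So all kernel determinants of size $T+1$ vanish. A determinant is multilinear in its entries, so this contradicts Lemma D.2.

### D.4 Proof of Theorem 3.5

**Time** Let $E(\xi)$ consist of the first three rows of $\mathrm{adj}(Dg\,Dg^\top)\,Dg$, where $Dg$ is the Jacobian of $g$. Define analytic functions on $\mathcal U$ by

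$$w_{stj}=\big\langle\bar g_s\times\bar g_t,\ E(\xi_t)\,\nabla_{\xi_t}\partial_{y_j}F\big\rangle.$$

At $y=0$ this equals $\det(Dg\,Dg^\top)(\xi_t)\,\langle\nu_{st},\nabla_{g_t}p_j\rangle$. So Eq. (10) also holds with the $w_{stj}$ as coefficients.

Put $\Delta=\prod_{s<t\le T}w_{stt}$. By Appendix D.3, it is not identically zero at $y=0$. Cramer's rule gives polynomials $\Delta_{st}$ in the $w$'s with $\Delta_{st}=\Delta K_{st}$ at $y=0$. Both $\Delta$ and $\Delta_{st}$ have degree at most $T^2/2$ in the $w$'s.

Suppose a circuit with $N\le T^2$ gates equals $F$ on a set $\mathcal Z\subseteq\mathcal U$ of positive measure. By Lemma A.1, almost everywhere on $\mathcal Z$ each $w_{stj}$ is a fixed polynomial of degree at most $2N+3$ in the following quantities:

- at most $N\binom{q+2}2$ gate derivatives;
- the $3T$ coordinates of the $\bar g_t$;
- at most $3qN$ entries of the $E(\xi_t)$, since only input coordinates read by the circuit contribute.

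Call their total number $M$. Then $\Delta$ and the $\Delta_{st}$ are represented by polynomials of degree at most $2T^4$ in $M$ variables. The polynomial representing $\Delta$ is nonzero, since $\Delta\ne0$ almost everywhere.

Let $m=\lfloor T/2\rfloor$, and consider the $n=m^2$ rational functions $\Delta_{st}/\Delta$ with $s\le m<t\le2m$. Suppose they satisfy a polynomial relation $\Phi$. After clearing denominators, it holds almost everywhere on $\mathcal Z$, and hence on all of $\mathcal U$. At $y=0$ it gives $\Phi(K)=0$ on an open subset of $\mathcal G$. By analyticity and continuity, $\Phi(K)=0$ for all tuples.

By Lemma D.2, no nonzero multilinear $\Phi$ has this property. So the $2^n$ polynomials $\Delta^{n-|J|}\prod_{(s,t)\in J}\Delta_{st}$ are linearly independent. Their degrees are below $T^6$, which gives $2^n\le T^{6M}$.

If $\phi$ is transcendental, no nonzero $\Phi$ has this property, so $M\ge n$. Since $M\le\big(\binom{q+2}2+3q\big)N+3T$, parts 1 and 2 follow.

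**Memory** At $y=0$, Eq. (9) shows that $p_1,\dots,p_T$, as functions of the test input, span the same space as the functions $\mathcal V(g_s,g(\cdot))$. By Lemma D.2 applied to a determinant, these are linearly independent for generic training inputs.

Suppose $F$ factors through an $m$-dimensional summary on a set of positive measure. As in Lemma A.1, derivatives agree almost everywhere on that set. Discard the exceptional points. For each fixed training set, the chain rule then confines $\nabla_yF$ to a subspace of dimension at most $m$ as the test input varies. Lemma A.3 gives a training set for which the $T$ components of $\nabla_yF$ are linearly independent. Hence $m\ge T$. ∎

### D.5 Random Initialization Is Nondegenerate

In Yang et al. (2022, App B.1), the output weights are zero and $A^1$ almost surely has rank $r$ when $d\ge r$. Each later hidden layer has $r$ rows, with independent uniform unit vectors $b_i^l$ and Gaussian vectors $a_i^l$.

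Suppose inductively that the conditions of Definition 3.4 hold through $g^{l-1}$ on an open set of inputs. The image of this set under $g^{l-1}$ is open. Choose $k\ge1$ with $h_k(1)\ne0$. The function

$$\varrho\mapsto\varrho^kh_k(\varrho^2)=\mathbb E\,\phi(\varrho Z)\,\mathrm{He}_k(Z)$$

is analytic, is nonzero at 1, and tends to zero as $\varrho\downarrow0$. So the image contains a point $x$ such that this function and its derivative are both nonzero at $\|x\|$.

By Eq. (7), neither the radial nor the tangential part of $\nabla_x\mathcal V(b,x)$ vanishes for all unit $b$. The span of these gradients is invariant under orthogonal maps fixing $x$, so it is $\mathbb R^r$. Thus $\det(\nabla_x\mathcal V(b_i,x))_{i\le r}$ is a nonzero analytic function of unit vectors $b_i$ not parallel to $x$. It is almost surely nonzero, and the matrix of the $a_i^l$ is almost surely invertible. This completes the induction. ∎

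### D.6 Proof of Proposition 3.6

If $\phi$ is a polynomial, then $\mathcal V(b,\cdot)$ is a polynomial of degree at most $\deg\phi$. Store each layer by its coefficients. Evaluating it, differentiating it and appending a row each take $O(1)$ operations.

For relu, embed rank 1 in rank 2. Let $\beta\in[0,2\pi)$ be the polar angle of $b$, and let $\alpha\in[0,\pi]$ be the angle between $b$ and $g\ne0$. Then

$$\mathcal V(b,g)=\frac{\|b\|\|g\|}{2\pi}\big(\sin\alpha+(\pi-\alpha)\cos\alpha\big).$$

Given $g$, the range of $\beta$ splits into at most four intervals on which $\alpha=\pm\beta+\text{const}$. On each interval, $\mathcal V$ and $\nabla_g\mathcal V$ are linear in the four coordinates of $(b,\beta b)$, with coefficients depending only on $g$.

Store the rows of each layer in a balanced search tree keyed by $\beta$. At each node, keep the sum of $a\otimes(b,\beta b)$ over its subtree. A forward or backward pass needs a constant number of interval sums per layer, and an update needs one insertion per layer. Each takes $O(\log T)$ operations. ∎
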